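# Optimal Fair Classification and Representation from One Random Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal and Deshpande proved three facts about Demographic Parity (DP), Predictive Equality (PE) and Equal Opportunity (EO). The most accurate fair classifier is a randomized threshold rule, it solves a one-dimensional convex problem, and a fair representation can match its accuracy. We give one short proof of all three. We replace each individual by a randomized rank within their group. Every function of this rank is fair, and cutting the rank at the right point does at least as well as any given fair classifier. The ordinary Bayes classifier on the rank is therefore an optimal fair classifier. The argument covers arbitrary data distributions, any finite number of groups, and all cost-sensitive losses.

## 1 Introduction

When a model makes decisions about people, we often require some statistic of its decisions to agree across demographic groups. One way to enforce this is to constrain the classifier. Another is to release only a representation of the data on which every classifier is fair. The second guarantee does not depend on trusting the user of the data, and one might expect it to cost more accuracy.

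Agarwal and Deshpande [1] showed that it does not, provided randomization is allowed. They first identify the best classifier at each common rate by an exchange argument. They then compute the slopes of the loss as the rate varies, prove convexity by cases, and locate a minimum at a breakpoint. Finally, they build a representation from the cells between breakpoints. This is done once for DP and again for PE.

We construct the representation first. Fairness then holds automatically, and what remains is classification without constraints.

**Roadmap.** Sections 1.1 and 1.2 describe the results and earlier proofs. Section 2 fixes the definitions. Section 3 introduces the rank and treats classification, Section 4 treats representation, and Section 5 concludes.

### 1.1 Our Results

We take the main result of [1] to be its six theorems together, and prove them for DP, PE and EO.

- Some mass-threshold classifier is optimal among all randomized fair classifiers (Theorem 1; Theorems 1 and 3 of [1]).
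- The loss of the mass-threshold classifier is convex and continuous in its rate, and linear between score boundaries (Theorem 2; Theorems 2 and 4 of [1]).
- An explicit fair representation loses no accuracy against the optimal fair classifier (Theorem 3; Theorems 5 and 6 of [1]).

The proof rests on one symmetry and one pointwise inequality. It computes no slopes, solves for no multipliers, and uses no duality or optimal transport. The existence of an optimum needs no compactness argument, and Theorems 1 and 3 do not depend on Theorem 2. Beyond basic probability, we use only the fact that a probability distribution on $[0,1]$ is determined by its moments, which follows from the Weierstrass approximation theorem.

### 1.2 Related Work

The optimality of group-wise thresholds has several proofs. Hardt et al. [6] reason with ROC curves, and Corbett-Davies et al. [3] use an exchange argument for scores with a positive density. For finitely many scores, Liu et al. [8] show that thresholds are optimal under DP and EO and that the utility is concave in the rate. Zeng et al. [13, 14] allow arbitrary distributions. They apply the generalized Neyman–Pearson lemma, and then solve for a multiplier and for the randomization at the boundary. Xian et al. [12] reduce the DP problem to a Wasserstein barycenter problem. These last two approaches also cover questions that we do not address, such as approximate fairness.

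Besides [1], the closest work is that of Gaucher et al. [5]. For DP and continuous scores, they obtain optimal thresholds by min-max duality, and then use quantile functions to rewrite them as a common cutoff on the within-group rank. The rank is a conclusion of their argument. Starting from it removes both steps, and randomizing it removes the continuity assumption.

Within-group ranks are also used to repair features [4, 7] and in fair regression [2]. Nandy et al. [9, Lemma 1] observe that ranking against the positively labelled members of a group gives EO at every threshold.

Our ingredients are classical. The randomized rank is the distributional transform (see Rüschendorf [11]), and we prove its uniformity by a folklore exchangeability argument. The pointwise inequality is that of Neyman and Pearson [10]. Convexity by mixing is the usual argument for ROC curves. Our contribution is to combine them in the chain (5) below, which replaces the longer derivations.

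## 2 Problem Formulation

### 2.1 Setup

Let $(X,Z,Y)$ be a random triple. The features $X$ lie in an arbitrary measurable space $\mathcal X$, the group $Z$ lies in a finite set $\mathcal Z$, and the label $Y$ lies in $\{0,1\}$. All functions are measurable.

A randomized classifier is a function $f:\mathcal X\times\mathcal Z\to[0,1]$ giving the probability of acceptance. We write $f$ also for $f(X,Z)$. Fix a cost $\alpha\in(0,1)$ for false positives and $1-\alpha$ for false negatives. The loss is

$$\mathcal L(f)=\mathbb E\big[\alpha(1-Y)f+(1-\alpha)Y(1-f)\big]=(1-\alpha)\Pr[Y=1]+\mathbb E[(\alpha-Y)f].\tag{1}$$

For $\alpha=\frac12$, this is half the probability of error.

**Definition 2.1 (Fairness).** Let $E$ be the sure event for DP, the event $\{Y=0\}$ for PE, and the event $\{Y=1\}$ for EO. A classifier $f$ is *fair with rate $r$* if $\mathbb E[f\mid Z=z,E]=r$ for every $z$. So that this is defined, we assume $\Pr[Z=z,E]>0$ for every $z$.

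**Remark 2.2.** Replacing $(Y,f,\alpha)$ by $(1-Y,1-f,1-\alpha)$ preserves the loss and turns EO with rate $r$ into PE with rate $1-r$. It sends threshold rules to threshold rules, and classifiers on a representation to classifiers on the same representation. Each result for PE therefore gives the corresponding result for EO. From now on the criterion is DP or PE.

Throughout, $V$ is uniform on $[0,1]$ and independent of $(X,Z,Y)$. We identify a $\{0,1\}$-valued function of $(X,Z,V)$ with the randomized classifier obtained by averaging over $V$. The two have the same loss and rates.

### 2.2 The Fair Classification Problem

**Problem 2.3.** Minimize $\mathcal L(f)$ over all fair randomized classifiers $f$.

**Example 2.4 (from [1]).** Take two equally likely groups. The first is a single point, whose label is positive with probability $\frac34$. The second has two equally likely points, positive with probabilities $\frac12$ and $0$. A deterministic DP-fair classifier must be constant, and errs with probability $\frac12$. Accepting the better point of the second group and a random half of the first is DP-fair, and errs with probability $\frac38$.

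### 2.3 The Fair Representation Problem

**Definition 2.5 (Fair Representation and Its Cost).** A representation $R$ is a randomized function of $(X,Z)$. It is *fair* if $g(R)$ is fair for every $\{0,1\}$-valued function $g$. Its *cost* is

$$\mathrm{CFR}(R)=\inf_g\mathcal L(g(R))-\inf_{f\text{ fair}}\mathcal L(f).$$

The restriction to fair $f$ is stated in the text of [1], though omitted from the displayed formula there.

**Problem 2.6.** Find a fair representation of least cost.

## 3 Characterizing the Most Accurate Fair Classifier

**Definition 3.1 (Score).** The score is $S=\Pr[Y=1\mid X,Z]\in[0,1]$. Thus $\mathbb E[hY]=\mathbb E[hS]$ for every bounded function $h$ of $(X,Z,V)$.

**Definition 3.2 (Rank).** For $s\in[0,1]$, let

$$a_z(s)=\Pr[S>s\mid Z=z,E],\qquad b_z(s)=\Pr[S\ge s\mid Z=z,E].$$

The rank is the uniformly random point of $[a_Z(S),b_Z(S)]$ given by

$$U=a_Z(S)+V\big(b_Z(S)-a_Z(S)\big).$$

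Picture each group as a queue, with high scores in front and ties broken by $V$. Under DP, $U$ is the fraction of the group standing ahead of the individual. Under PE, it is the fraction of the group's negatively labelled members standing ahead. In both cases $U$ is a function of $(X,Z,V)$ and does not use the individual's own label. Since $\Pr[S=1,Y=0]=0$, we have $b_z(1)=0$ under PE, and so

$$\text{under PE,}\qquad S=1\ \Longrightarrow\ U=0.\tag{2}$$

**Definition 3.3 (Mass-Threshold Classifier).** For $r\in[0,1]$, let $T_r=\mathbf 1\{U\le r\}$.

To justify the name, put $t_z=\sup\{s\in[0,1]:b_z(s)>r\}$, with $\sup\emptyset=0$. In group $z$,

$$S>t_z\ \Longrightarrow\ T_r=1,\qquad\quad S<t_z\ \Longrightarrow\ T_r=0.\tag{3}$$

Indeed, in the first case $U\le b_z(S)\le r$. In the second, some $s>S$ has $b_z(s)>r$, and $U\ge a_z(S)\ge b_z(s)$.

When $S=t_z$, the decision depends only on $V$. So $T_r$ accepts a top fraction of each group, splitting at most one score level at random. Its rate is $r$ by Proposition 3.4 below. It is thus the classifier that [1] calls $\tilde{\mathcal T}_r$ for DP and $f_r$ for PE. By (2), it also follows the convention there that $f_0$ accepts the points of score $1$.

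### 3.1 The Optimal Randomized Fair Classifier

The first theorem solves Problem 2.3.

**Theorem 1.** *There is an $r^*\in[0,1]$ such that $T_{r^*}$ is fair and $\mathcal L(T_{r^*})\le\mathcal L(f)$ for every fair randomized classifier $f$.*

*Proof.* We show that every classifier on the rank is fair, and that every fair classifier is matched or beaten by one on the rank.

**Proposition 3.4.** *Given $Z=z$ and $E$, the rank $U$ is uniform on $[0,1]$. Hence every classifier $g(U)$ is fair, with rate $\int_0^1 g(u)\,du$.*

*Proof.* Condition on $Z=z$ and $E$. Draw $n$ further independent copies of $(S,V)$, and order the $n+1$ pairs by decreasing score, breaking ties by increasing $V$. Almost surely no ties remain. Given the original pair, each copy precedes it with probability $U$, independently. So $\mathbb E[U^n]$ is the probability that the original pair comes last, which is $1/(n+1)$ by symmetry. These are the moments of the uniform distribution. $\square$

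**Lemma 3.5.** *If $f$ is fair with rate $r$, then $\mathcal L(T_r)\le\mathcal L(f)$.*

*Proof.* Condition on $Z=z$ and write $t=t_z$. Replacing $f$ by $T_r$ changes the masses of true and false positives by

$$\Delta_1=\mathbb E[S(T_r-f)]\qquad\text{and}\qquad\Delta_0=\mathbb E[(1-S)(T_r-f)].$$

The loss in this group changes by $\alpha\Delta_0-(1-\alpha)\Delta_1$, so it suffices to show that $\Delta_1\ge0\ge\Delta_0$. By (3), $(S-t)(T_r-f)\ge0$ pointwise. Taking expectations gives

$$(1-t)\Delta_1-t\Delta_0\ge0.\tag{4}$$

The two classifiers have the same rate. Under DP this means $\Delta_0=-\Delta_1$, and (4) reads $\Delta_1\ge0$. Under PE it means $\Delta_0=0$, and (4) gives $\Delta_1\ge0$ unless $t=1$. In that case $T_r=\mathbf 1\{S=1\}$ by (2) and (3). Then $\Delta_0=0$ forces $f=0$ almost surely on $\{S<1\}$, so $f\le T_r$ almost surely and again $\Delta_1\ge0$. $\square$

Now let $g^*(U)=\mathbf 1\{\mathbb E[Y\mid U]\ge\alpha\}$ be the Bayes classifier on the rank. Conditioning on $U$ in (1) shows that it has the least loss among all classifiers $g(U)$, and $T_r$ is one of these. Hence, for every $r$ and every fair $f$ with rate $r$,

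$$\mathcal L(g^*(U))\ \le\ \mathcal L(T_r)\ \le\ \mathcal L(f).\tag{5}$$

By Proposition 3.4, $g^*(U)$ is itself fair, with some rate $r^*$. By (5) it is optimal among fair classifiers. By Lemma 3.5, so is $T_{r^*}$. $\blacksquare$

**Remark 3.6.** The proof also gives the uniqueness at a fixed rate shown in [1]. Equality in Lemma 3.5 forces $\Delta_0=\Delta_1=0$ in every group, and hence equality in (4). Then $f=T_r$ almost surely outside $\{S=t_z\}$, and $\Delta_0+\Delta_1=0$ says that they accept the same mass inside it. So every optimal fair classifier is a mass-threshold classifier, once points with the same group and score are merged as in [1].

### 3.2 Finding the Optimal Rate by Convex Optimization

**Definition 3.7 (Score Boundaries).** Let $\mathcal I=\{a_z(s),\,b_z(s):z\in\mathcal Z,\ s\in[0,1]\}$. This set contains $0$ and $1$, and it is finite if $S$ takes finitely many values.

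**Theorem 2.** *The function $r\mapsto\mathcal L(T_r)$ is convex and continuous on $[0,1]$, so an optimal rate is found by convex minimization. The function is affine on every open subinterval disjoint from $\mathcal I$. In particular, if $S$ takes finitely many values, it is piecewise linear and attains its minimum on $\mathcal I$.*

*Proof.* For $q,r,\lambda\in[0,1]$, the mixture $\lambda T_q+(1-\lambda)T_r$ is fair with rate $\lambda q+(1-\lambda)r$. Lemma 3.5 and (1) give convexity:

$$\mathcal L(T_{\lambda q+(1-\lambda)r})\le\lambda\mathcal L(T_q)+(1-\lambda)\mathcal L(T_r).$$

For $q<r$, (1) gives $|\mathcal L(T_r)-\mathcal L(T_q)|\le\Pr[q<U\le r]$. Continuity therefore follows if $\Pr[U=r]=0$ for every $r>0$. Under DP this is Proposition 3.4. Under PE the proposition gives $\mathbb E[(1-S)\mathbf 1\{U=r\}]=0$, which suffices because $S<1$ on $\{U=r\}$ by (2).

Finally, given $(X,Z,Y)$, the rank is uniform on an interval with endpoints in $\mathcal I$, possibly a single point. So $\Pr[U\le r\mid X,Z,Y]$ is affine in $r$ on any open interval disjoint from $\mathcal I$. By (1), so is $\mathcal L(T_r)$. $\blacksquare$

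**Remark 3.8.** In [1], piecewise linearity is stated without a finiteness assumption, but the proof lists the boundaries consecutively. Some such assumption is necessary. If $S$ is uniform on $[0,1]$ in every group, then under DP we have $U=1-S$, and $T_r$ errs with probability $\frac12-r+r^2$.

## 4 An Optimal Randomized Fair Representation

The rank itself solves Problem 2.6.

**Theorem 3.** *The representation $R=U$ is fair, and $\mathrm{CFR}(R)=0$ for every $\alpha\in(0,1)$.*

*Proof.* Fairness is Proposition 3.4, and it implies $\mathrm{CFR}(R)\ge0$. The chain (5) gives $\mathrm{CFR}(R)\le0$. The definition of $U$ does not involve $\alpha$. $\blacksquare$

In Example 2.4, $\mathbb E[Y\mid U]$ equals $\frac58$ for $U<\frac12$ and $\frac38$ for $U>\frac12$. A user who sees only $U$ and minimizes the error will choose $T_{1/2}$, the randomized classifier described there.

**Remark 4.1.** The finite representations of [1] are roundings of $U$. Let $J\subset[0,1]$ be a finite set containing $\mathcal I$, and let $R_J=\min\{j\in J:j\ge U\}$. This is a function of $U$, so it is fair. It determines $T_r=\mathbf 1\{R_J\le r\}$ for every $r\in J$, so its cost is zero by Theorem 2. When $J$ is the set of score boundaries (for DP) or FP-boundaries (for PE) of [1], the level sets of $R_J$ are the cells used there. Under PE, the level $R_J=0$ holds the points of score $1$.

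## 5 Conclusion and Future Work

The randomized rank has two properties: every classifier on it is fair, and its cutoffs do at least as well as all fair classifiers. The optimal classifier, the convexity of the loss and the zero-cost representation each follow from these in a few lines.

The proof relies on a linear order of individuals and on a single conditioning event. Multi-class prediction lacks the first, and equalized odds requires two events at once. It would be interesting to find equally short arguments in those settings.
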